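# Optimal Networks under Rank-Dependent Peer Effects

Claude

*Autonomous unpublished manuscript*

**Abstract.** We solve the problem of a planner who chooses a directed peer network when each peer's influence depends on their outcome rank. Ranks are determined in equilibrium, and the rank coefficients may be non-monotonic or negative. For arbitrary bounded degrees and welfare weights, the best outcome attainable in a large population is the value of a convex program in one function of one variable. With equal degrees and weights the solution is explicit: one network, built from the ranking of types alone, is asymptotically optimal for every bounded type distribution. Its centralities follow a perpetuity generated by the ironed coefficients. We derive a necessary and sufficient condition for ability tracking to be optimal, find the best partition into groups, and locate a threshold beyond which the gains from design are unbounded although every equilibrium is stable.

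## 1 Introduction

Schools, firms, and online platforms decide whom their members work with, learn from, or are compared to. A main reason to estimate peer effects is to make these decisions well (Bhattacharya, 2009; Carrell, Sacerdote, and West, 2013). The linear-in-means (LiM) model offers little guidance. If everyone has the same number of peers and serves as a peer equally often, all networks yield the same average outcome. Herstad, Houndetoungan, and Shin (2026, henceforth HHS) propose a model in which a peer's influence depends on the rank of that peer's outcome, and they find that peers in the middle of the ranking often matter most. In their model the network does affect the average outcome. HHS name network design as a use of their estimates, but leave open which network a planner should choose.

This paper answers that question. The difficulty is that the planner does not control the strength of a link. Its strength depends on the peer's rank, which depends on equilibrium outcomes, which depend on the whole network. With non-monotonic coefficients, best responses are neither convex nor concave. With negative coefficients, they are not even increasing. We allow every coefficient vector that satisfies the stability condition of HHS.

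Our main contribution is a solution to the planner's problem, up to an explicit error that vanishes as the population grows. Theorem 1 covers arbitrary bounded degrees and arbitrary welfare weights. Theorem 2 gives a closed form when everyone has $d$ peers, everyone can serve as a peer $d$ times, and the objective is the average outcome. To describe it, suppose that the coefficients are nonnegative. Iron them, that is, average adjacent coefficients until they are nondecreasing in rank. Let $Z_1,Z_2,\dots$ be independent, each equal to $d$ times a randomly chosen ironed coefficient, and set
$$C=1+Z_1+Z_1Z_2+Z_1Z_2Z_3+\cdots .$$
The largest attainable average outcome is then
$$\int_0^1 Q_C(u)\,Q_\alpha(u)\,du,$$
where $Q_C$ and $Q_\alpha$ are the quantile functions of $C$ and of the agents' types. It is attained by a hierarchical network, which we call the ladder network, that uses only the ranking of types. Theorem 3 shows that every asymptotically optimal network must have centralities distributed as $C$.

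Our second contribution is a set of policy conclusions. Tracking by ability is optimal if and only if, for every $j$, the $j$ lowest-ranked peers carry at least their proportional share of the total peer effect. When this fails and the coefficients are nonnegative, no system of classrooms of bounded size is optimal, however the classrooms are composed or organized internally. The gain from design per standard deviation of types has an exact upper limit, which is finite if and only if $\mathbb E[Z_1^2]<1$. Stability requires only $\mathbb E[Z_1]<1$.

In the closest work on network design, the strength of a link does not depend on the outcomes of other peers. Belhaj, Bervoets, and Deroïan (2016) show that efficient undirected networks are nested split graphs, and Li (2023) obtains a related ordering for weighted and directed networks. The literature on sorting partitions agents into teams whose output depends on exogenous types (Becker, 1973; Kremer, 1993; Boerma, Tsyvinski, and Zimin, 2021). Bhattacharya (2009) and Chen and You (2026) study how to learn an assignment from data. We know of no earlier solution to the design problem when influence depends on equilibrium ranks.

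Several of our tools are borrowed. Ironing is familiar from Myerson (1981). Rychlik (1993) uses it to bound expected linear combinations of order statistics under arbitrary dependence, which is the version of our problem without equilibrium feedback. Our centrality measure adapts that of Ballester, Calvó-Armengol, and Zenou (2006), and our dual resembles the convex prices of Dworczak and Martini (2019). Recursions related to the one defining $C$ describe PageRank on random graphs (Volkovich and Litvak, 2010). Here the recursion describes an extremal network.

Section 2 sets up the model. Section 3 contains the main results and a comparison with group assignment. Section 4 connects them to the estimates of HHS, and Section 5 concludes. Proofs are in the Appendix.

## 2 Model

There are $n$ agents, linked by a directed network $\mathbf A$ without self-links or repeated links. Agent $i$ has $d_i$ peers, and $\tilde y_{i,k}$ is the $k$-th lowest outcome among them. Outcomes solve
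$$y_i=\alpha_i+\sum_{k=1}^{d_i}\beta_{k,d_i}\,\tilde y_{i,k},\qquad i=1,\dots,n. \tag{1}$$
This is the best response equation of HHS. The type $\alpha_i$ is known to the planner and does not change with the network, so contextual effects are excluded.

**Assumption 1.** $\bar\beta:=\max_{d\le\bar d}\sum_{k=1}^d|\beta_{k,d}|<1$.

If two lists differ by at most $t$ entry by entry, so do their order statistics. Under Assumption 1, the right side of (1) is therefore a contraction in the sup norm. There is a unique equilibrium $y(\mathbf A)$ (HHS, Proposition 1), and $\|y(\mathbf A)\|_\infty\le\|\alpha\|_\infty/(1-\bar\beta)$.

### 2.1 The Planner's Problem

Let $\mathcal A$ be the set of networks in which each agent $i$ has exactly $d_i$ peers and is a peer of at most $D_i$ agents. The planner chooses $\mathbf A\in\mathcal A$ to maximize
$$W(\mathbf A)=\frac1n\sum_{i=1}^n\omega_i\,y_i(\mathbf A),$$
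where the welfare weights $\omega_i$ are arbitrary real numbers. The choice $\omega_i=1$ gives the average outcome. Putting weight only on low types gives the objective of Carrell, Sacerdote, and West (2013).

**Assumption 2.** All $d_i$ and $D_i$ lie in $\{0,\dots,\bar d\}$, with $\bar d\ge1$, and $\sum_iD_i\ge\max\{\sum_id_i,\,L\}$, where $L=2\bar d(\bar d+1)+1$.

Assumption 2 ensures that $\mathcal A$ is nonempty (Lemma 2 in the Appendix). It covers, for example, all rewirings of an observed network that preserve its degrees.

Throughout, we fix $p>1$ such that $\rho:=\bar\beta\,\bar d^{1/p}<1$. The letter $K$ denotes constants that depend only on $(\bar\beta,\bar d,p)$. For a vector $x$, we write $\operatorname{osc}(x)=\max_ix_i-\min_ix_i$. We write $Q$ with a subscript for the quantile function of a law, of a random variable, or of the entries of a vector.

### 2.2 Ironed Coefficients and Centrality

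For $v\in\mathbb R^d$, let $v^\uparrow$ be the vector of increments of the greatest convex minorant of $j\mapsto\sum_{k\le j}v_k$ on $\{0,\dots,d\}$. A *block* is a maximal interval of indices on which $v^\uparrow$ is constant. The vector $v^\uparrow$ is nondecreasing, and on each block it equals the average of $v$. Summation by parts gives
$$\sum_kv_kx_k\le\sum_kv^\uparrow_kx_k\quad\text{for nondecreasing }x, \tag{2}$$
with equality if $x$ is constant on blocks. Let $v^\downarrow=-(-v)^\uparrow$.

Suppose that a unit of an agent's outcome is worth $c$ to the planner. We define the value of the agent's $k$-th link as
$$\ell_{k,d}(c)=(c\,\beta_{\cdot,d})^\uparrow_k=\begin{cases}c\,\beta^\uparrow_{k,d}&\text{if }c\ge0,\\ c\,\beta^\downarrow_{k,d}&\text{if }c<0.\end{cases}$$
Averaging preserves sums and does not increase sums of absolute values. Hence
$$\sum_k\ell_{k,d}(c)=c\sum_k\beta_{k,d},\qquad \sum_k|\ell_{k,d}(c)-\ell_{k,d}(c')|\le\bar\beta\,|c-c'|. \tag{3}$$

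**Proposition 1.** *Suppose that Assumption 1 holds. Fix a network $\mathbf A$, and let $J(i,k)$ be the $k$-th lowest peer of $i$ in equilibrium, with ties broken arbitrarily. The system*
$$c_j=\omega_j+\sum_{(i,k):\,J(i,k)=j}\ell_{k,d_i}(c_i),\qquad j=1,\dots,n, \tag{4}$$
*has a unique solution $c(\mathbf A)$, and $W(\mathbf A)\le n^{-1}\sum_ic_i(\mathbf A)\,\alpha_i$.*

*Proof.* See Appendix A.2.

We call $c(\mathbf A)$ the *ironed centrality*. In the LiM model it is a Bonacich centrality, and the bound is an equality. In general the bound is tight when peers in the same block have equal outcomes. The results below show that the planner can arrange this at a vanishing cost.

## 3 Optimal Networks

### 3.1 Arbitrary Degrees and Welfare Weights

Let $\Phi$ be the set of convex functions $\phi:\mathbb R\to\mathbb R$ with $\phi(0)=0$. Define
$$V=\inf_{\phi\in\Phi}\ \frac1n\sum_{i=1}^n\ \sup_{r\in\mathbb R}\Big\{(\omega_i+D_ir)\,\alpha_i+\sum_{k=1}^{d_i}\phi\big(\ell_{k,d_i}(\omega_i+D_ir)\big)-D_i\,\phi(r)\Big\}. \tag{5}$$

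**Theorem 1.** *Under Assumptions 1 and 2,*
$$V-K\,\|\omega\|_\infty\|\alpha\|_\infty\,n^{-1/(2p)}\ \le\ \max_{\mathbf A\in\mathcal A}W(\mathbf A)\ \le\ V .$$

*Proof.* See Appendix A.3.

The objective in (5) is convex in $\phi$, and agents enter it separately. Neither the network nor the equilibrium ranks appear. To interpret the formula, suppose that a peer with outcome $y$ can be hired at price $P(y)$. Then $\phi(r)=\max_y\{ry-P(y)\}$ is the surplus from a link of value $r$, and $\omega_i+D_ir$ is the centrality of an agent whose incoming links each have value $r$. The key step of the proof is that an agent facing such prices can hire peers with equal outcomes for all links in a block, so that ironing loses nothing.

### 3.2 A Closed-Form Solution

**Assumption 3.** For all $i$, $d_i=d\ge1$, $D_i=D$, and $\omega_i=1$.

We now write $\beta_k=\beta_{k,d}$, $\lambda=\sum_k\beta_k$, and $\ell_k=\ell_{k,d}$, and we set $\ell_k\equiv0$ for $d<k\le D$. Let $\xi$ be uniform on $\{1,\dots,D\}$. There is a unique law $\mu$ with finite mean such that, for $C\sim\mu$ independent of $\xi$,
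$$C\overset{d}{=}1+D\,\ell_\xi(C). \tag{6}$$
Its mean is $1/(1-\lambda)$. If $\beta^\uparrow\ge0$, which holds whenever $\beta\ge0$, then
$$C\overset{d}{=}1+Z_1+Z_1Z_2+\cdots,$$
where the $Z_t$ are independent copies of $Z=D\,\ell_\xi(1)$.

Label the agents so that $\alpha_1\le\dots\le\alpha_n$. Give each agent $i$ the *slots* $(i,1),\dots,(i,D)$, of which the first $d$ will become links and the others are *idle*. The **ladder network** $\mathbf A^*$ is built in three steps.

1. For $c\in\mathbb R^n$, sort the $nD$ numbers $\ell_k(c_i)$ in increasing order and cut the list into $n$ runs of length $D$. Let $\Gamma_j(c)$ be one plus the sum of the $j$-th run. The map $\Gamma$ is a contraction. Let $c^*$ be its fixed point, which is nondecreasing.
2. Order the slots by $\ell_k(c_i^*+\epsilon i)$ for a sufficiently small $\epsilon>0$, breaking remaining ties lexicographically in $(i,k)$. Assign the $j$-th run of $D$ slots to agent $j$.
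3. Remove self-links and repeated links by swapping nearby slots, as in Lemma 2. The peers of $i$ are the agents assigned to $(i,1),\dots,(i,d)$.

The construction uses the types only through their ranking. Define
$$V^*=\int_0^1Q_C(u)\,Q_\alpha(u)\,du,\qquad \eta_n=\int_{1-1/n}^1Q_{|C|}(u)\,du .$$
We write $\nu\le_{cx}\mu$ if $\int\phi\,d\nu\le\int\phi\,d\mu$ for every convex $\phi$.

**Theorem 2.** *Suppose that Assumptions 1–3 hold.*

**a.** *For every $\mathbf A\in\mathcal A$, the empirical distribution $\nu$ of $c(\mathbf A)$ satisfies $\nu\le_{cx}\mu$, and $W(\mathbf A)\le V^*$.*

**b.** *For every $\alpha$, $\ W(\mathbf A^*)\ge V^*-K\operatorname{osc}(\alpha)\,n^{-1/p}$.*

**c.** *If $\beta\ge0$, then $W(\mathbf A^*)\ge V^*-K\operatorname{osc}(\alpha)\,\eta_n$, and $\eta_n\le Kn^{-1/p}$.*

*Proof.* See Appendix A.4.

Part a says that there is a most dispersed distribution of centrality. Part b says that it can be realized with the most central positions given to the highest types, and with equilibrium ranks that agree, up to a vanishing error, with the ones the planner intended. Since $V$ and $V^*$ are unchanged when the population is replicated, Theorems 1 and 2 imply $V=V^*$. To minimize an outcome such as smoking, replace $\alpha$ by $-\alpha$ and reverse the order of the coefficients.

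The order of the error in Part c cannot be improved in general. Let $\beta\ge0$, $\beta_d=0$, and $\alpha=(0,\dots,0,1)$. Then $y=\alpha$ on every network, so $W=1/n$. On the other hand, $V^*=\eta_n\ge1/(n(1-\lambda))$. The gap is at least $\lambda\eta_n$.

As an example, suppose that only the $s$-th highest peer matters, with coefficient $\lambda>0$. This covers the minimum, the maximum, and the median of an odd number of peers. Then $Z=\lambda D/s$ with probability $s/D$, and $Z=0$ otherwise. If $m(u)$ is the mean type in the top fraction $u$ of the population, then
$$V^*=\sum_{t=0}^\infty\lambda^t\,m\big((s/D)^t\big). \tag{7}$$
In the ladder network, an agent at distance $u$ from the top of the ranking receives $s$ peers at distance about $us/D$. Those peers look further up in the same way, so gains compound along the hierarchy.

The next result shows that optimality determines the distribution of centrality.

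**Theorem 3.** *Suppose that Assumptions 1–3 hold, with $(\beta,d,D)$ fixed. Let $\alpha_i=Q(i/(n+1))$ for a bounded and strictly increasing function $Q$ on $[0,1]$. If $\mathbf A_n\in\mathcal A$ and $V^*-W(\mathbf A_n)\to0$ as $n\to\infty$, then the empirical distribution of $c(\mathbf A_n)$ converges weakly to $\mu$.*

*Proof.* See Appendix A.5.

Let $\bar\alpha$ and $\sigma_\alpha$ be the mean and standard deviation of types. We measure the gain from design relative to $\bar\alpha/(1-\lambda)$, the average outcome in a LiM model with the same total peer effect and $D=d$.

**Corollary 1.** *Suppose that Assumptions 1–3 hold and $\beta^\uparrow\ge0$. For $q\ge1$, $\mathbb E[C^q]<\infty$ if and only if $\mathbb E[Z^q]<1$. Moreover, taking the supremum over population sizes, nonconstant types, and networks,*
$$\sup\ \frac{W(\mathbf A)-\bar\alpha/(1-\lambda)}{\sigma_\alpha}=\begin{cases}\dfrac1{1-\lambda}\sqrt{\dfrac{\operatorname{Var}(Z)}{1-\mathbb E[Z^2]}}&\text{if }\mathbb E[Z^2]<1,\\[2ex] \infty&\text{otherwise.}\end{cases}$$

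*Proof.* See Appendix A.6.

If $D\beta_d^\uparrow>1$, there is a unique $\kappa>1$ with $\mathbb E[Z^\kappa]=1$, and $C$ has finite moments only of orders below $\kappa$. Such perpetuities are the standard source of Pareto tails (Kesten, 1973; Goldie, 1991). Optimal networks then have heavy-tailed centrality, even though nobody serves as a peer more than $D$ times. In example (7), the gain per standard deviation is unbounded exactly when $\lambda\ge\sqrt{s/D}$.

### 3.3 Comparison to Group Assignment

Many planners can only form groups in which everyone is a peer of everyone else. Let $D=d$, and let $n$ be a multiple of $d+1$. Write $b_j=\sum_{k\le j}\beta_k$ and $h_0=h_{d+1}=0$, and define
$$h_j=\frac{j\lambda-(d+1)b_j+j\beta_j}{1+\beta_j}\quad(1\le j\le d),\qquad v_j=\frac{1+h_{j-1}-h_j}{1-\lambda}\quad(1\le j\le d+1).$$
Split the population by type into $d+1$ strata of equal size, with mean types $\bar\alpha_1\le\dots\le\bar\alpha_{d+1}$.

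**Proposition 2.** *Suppose that Assumptions 1–3 hold and $D=d$. In a group with types $a_1\le\dots\le a_{d+1}$, equilibrium outcomes sum to $\sum_jv_ja_j$. Every partition into groups has*
$$W\le V^G:=\frac1{d+1}\sum_{j=1}^{d+1}v_j^\uparrow\,\bar\alpha_j .$$
*The following partition has $W\ge V^G-K\operatorname{osc}(\alpha)/n$: for each block of $v^\uparrow$, pool the corresponding strata, cut the pool into $n/(d+1)$ equal runs of consecutive agents, and give one run to each group.*

*Proof.* See Appendix A.7.

*Tracking* is the partition into groups of consecutive agents. The $v_j$ average to $1/(1-\lambda)$, so tracking yields $\bar\alpha/(1-\lambda)$ up to an error of $K\operatorname{osc}(\alpha)/n$.

**Corollary 2.** *Suppose that Assumptions 1–3 hold and $D=d$. Consider the condition*
$$b_j\ge j\lambda/d\quad\text{for all }j=1,\dots,d. \tag{8}$$

**a.** *If (8) holds, then $V^*=\bar\alpha/(1-\lambda)$, so tracking is asymptotically optimal among all networks. If (8) fails, then $V^*>\bar\alpha/(1-\lambda)$ for every nonconstant $\alpha$.*

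**b.** *If (8) fails and $\beta^\uparrow\ge0$, then for any sequence $\mathbf A_n$ as in Theorem 3, the size of the largest weakly connected component tends to infinity.*

*Proof.* See Appendix A.8.

By reflection, tracking minimizes the average outcome if and only if all the inequalities in (8) are reversed. Hence, when $D=d$, the LiM model is the only one in which the network is irrelevant for the average outcome.

The differences between designs can be large. Take the median of three peers with $\lambda=3/4$, $D=3$, and types uniform on $[0,1]$. In the limit, tracking yields an average outcome of $2$. Here $v=(1,7,7,1)$ and $v^\uparrow=(1,5,5,5)$. The best groups combine three similar agents with one agent from the bottom quartile, and they yield $2.375$. By (7), the ladder network yields $3$.

## 4 Empirical Application

### 4.1 Design with Estimated Coefficients

The planner does not need to observe types directly. Given an estimate $\hat\beta$ and equilibrium outcomes on an existing network with degrees at most $\bar d$, she can compute $\hat\alpha$ as the residual of (1).

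**Proposition 3.** *Suppose that $\beta$ and $\hat\beta$ satisfy Assumption 1 with a common bound $\bar\beta$, and let $\tau=\max_d\sum_k|\hat\beta_{k,d}-\beta_{k,d}|$. A network whose value is within $t$ of the maximum under $(\hat\beta,\hat\alpha)$ has a value within*
$$t+4\tau\,\|\omega\|_\infty\|\alpha\|_\infty/(1-\bar\beta)^2$$
*of the maximum under $(\beta,\alpha)$.*

*Proof.* See Appendix A.9.

The loss from estimation is thus at most proportional to the estimation error, uniformly in the population size.

### 4.2 Implications of the Add Health Estimates

HHS estimate coefficients on the minimum, median, and maximum peer outcome for eleven student outcomes. With $d=D=3$, these are the three rank coefficients. The following calculations use their point estimates and hold types fixed. They ignore sampling error and the bounded scales of the outcomes, so they are illustrations only.

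For all eleven outcomes, both (8) and its reverse fail. Tracking therefore neither maximizes nor minimizes any of them. For grade point average, $\beta=(0.057,0.722,0.045)$ and $\beta^\uparrow=(0.057,0.3835,0.3835)$. This gives $\mathbb E[Z^2]=0.89$, and the supremum in Corollary 1 is about $8.0$. The corresponding supremum for groups is the standard deviation of the entries of $v^\uparrow$, which is about $2.0$.

## 5 Conclusion

This paper characterized optimal networks when influence depends on equilibrium ranks. In a large population, the coefficients affect the planner's value only after ironing. With equal degrees and welfare weights, a single hierarchy is optimal for all bounded type distributions, and a simple inequality decides whether it improves on tracking.

Our upper bounds apply to reciprocal networks, but we have not found the optimum in that class beyond partitions into groups. We have also assumed that types are unaffected by the network and that agents keep the peers they are assigned. Carrell, Sacerdote, and West (2013) and Sadler and Golub (2021) show that the latter can fail. Extending the solution in these directions remains open.

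# APPENDIX

## A Proofs

### A.1 Preliminary Results

Given a network, let $F_i(x)=\sum_k\beta_{k,d_i}\tilde x_{i,k}$, so that the equilibrium solves $y=\alpha+F(y)$.

**Lemma 1.** *Let $\mathbf A\in\mathcal A$, $z\in\mathbb R^n$, and $e=\alpha+F(z)-z$. Then*
$$n^{-1}\|y(\mathbf A)-z\|_1\le n^{-1/p}\,\|e\|_p/(1-\rho).$$

*Proof.* We have $|F_i(y)-F_i(z)|\le\bar\beta\max_j|y_j-z_j|$, where the maximum is over the peers of $i$. Each agent is a peer at most $\bar d$ times, so $\|F(y)-F(z)\|_p\le\rho\|y-z\|_p$. Since $y-z=F(y)-F(z)+e$, we get $\|y-z\|_p\le\|e\|_p/(1-\rho)$. Hölder's inequality completes the proof. ∎

To build networks, we give agent $j$ a set of $D_j$ *seats* and match slots to seats. A slot of $i$ placed in a seat of $j$ makes $j$ a peer of $i$. Idle slots are treated as having no owner and create no link.

**Lemma 2.** *Consider a list of $N\ge L$ slots and a list of $N$ seats, where no agent owns more than $\bar d$ of either. Cut $\{1,\dots,N\}$ into consecutive cells with sizes between $L$ and $2L-1$. There is a bijection from slots to seats that preserves cells and creates no self-links or repeated links.*

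*Proof.* Start from the identity. Call a slot bad if it is part of a self-link or a repeated link. Let $s$ be a bad slot, owned by $i$ and seated with $j$. Within its cell, exclude:

- slots seated with $i$ or with a current peer of $i$, of which there are at most $\bar d(\bar d+1)$;
- slots owned by $j$ or by an agent who currently has $j$ as a peer, of which there are at most $\bar d(\bar d+1)$.

Some slot $s'$ in the cell remains. Swap the seats of $s$ and $s'$. Neither is now bad, and no other slot has become bad. Repeat until no bad slot is left. ∎

We also use a standard characterization of the convex order (Shaked and Shanthikumar, 2007, Section 3.A). For laws with finite means, $\nu\le_{cx}\mu$ holds if and only if
$$\Delta(u):=\int_u^1(Q_\mu-Q_\nu)\ge0\ \text{ for all }u,\qquad \Delta(0)=0.$$
It suffices to check the order on convex Lipschitz functions. When it holds, Fubini's theorem gives, for every bounded nondecreasing $Q$,
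$$\int_0^1(Q_\mu-Q_\nu)\,Q\,du=\int\Delta\,dQ\ge0. \tag{9}$$
Finally, $\mathrm d_W(\nu,\mu)=\int_0^1|Q_\nu-Q_\mu|$ denotes the Wasserstein distance. It equals the minimum of $\mathbb E|X-X'|$ over couplings, and it is a complete metric on laws with finite mean.

### A.2 Proof for Proposition 1

By (3), the right side of (4) is a contraction in $\|\cdot\|_1$, so the solution is unique. Multiply (4) by $y_j$ and sum over $j$. Applying (2) to $v=c_i\beta_{\cdot,d_i}$ gives
$$\sum_jc_jy_j=\sum_j\omega_jy_j+\sum_{i,k}\ell_{k,d_i}(c_i)\,\tilde y_{i,k}\ \ge\ \sum_j\omega_jy_j+\sum_ic_i(y_i-\alpha_i).$$
Cancelling $\sum_jc_jy_j$ gives the result. ∎

### A.3 Proof for Theorem 1

**Step 1: upper bound.** Fix $\mathbf A\in\mathcal A$ and $\phi\in\Phi$, and let $c=c(\mathbf A)$. Let $r_j$ be the average value of the links in the $D_j$ seats of agent $j$, counting empty seats as zero, with $r_j=0$ if $D_j=0$. By (4), $c_j=\omega_j+D_jr_j$. Jensen's inequality and $\phi(0)=0$ give
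$$\sum_jD_j\phi(r_j)\le\sum_{i,k}\phi\big(\ell_{k,d_i}(c_i)\big).$$
Combining this with Proposition 1,
$$nW(\mathbf A)\le\sum_i\Big\{c_i\alpha_i+\sum_k\phi\big(\ell_{k,d_i}(c_i)\big)-D_i\phi(r_i)\Big\}.$$
Hence $W(\mathbf A)\le V$. In particular, $V>-\infty$.

**Step 2: balanced random plans.** Let $M=\|\alpha\|_\infty/(1-\bar\beta)$ and $Y=[-M,M]$. A *plan* for agent $i$ is a nondecreasing vector $w_i\in Y^{d_i}$ of desired peer outcomes. It yields the outcome
$$z_i=\alpha_i+\sum_k\beta_{k,d_i}w_{i,k}\in Y.$$
There are also $N_0=\sum_i(D_i-d_i)$ idle slots. Let $\pi=(\pi_0,\pi_1,\dots,\pi_n)$, where $\pi_0$ is a law on $Y$ and $\pi_i$ is a law on the plans of $i$. For a continuous function $P$ on $Y$, define
$$\mathcal L(\pi,P)=\sum_i\mathbb E_{\pi_i}\Big[\omega_iz_i+D_iP(z_i)-\sum_kP(w_{i,k})\Big]-N_0\int P\,d\pi_0 .$$

We claim that $\max_\pi\mathcal L(\pi,P)\ge nV$ for every $P$. Adding a constant to $P$ leaves $\mathcal L$ unchanged, so assume $\min P=0$, and let $\pi_0$ be a point mass at a minimizer. Define
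$$\phi(r)=\max_{y\in Y}\{ry-P(y)\},$$
and let $g(r)$ be the largest maximizer. Then $\phi\in\Phi$ and $g$ is nondecreasing.

Fix $i$ and $r$. Let $c=\omega_i+D_ir$, and choose $w_{i,k}=g(\ell_{k,d_i}(c))$. This vector is nondecreasing and constant on the blocks of $c\beta_{\cdot,d_i}$. The equality case of (2) gives
$$cz_i=c\alpha_i+\sum_k\ell_{k,d_i}(c)\,w_{i,k}.$$
Since $P(z_i)\ge rz_i-\phi(r)$,
$$\begin{aligned}\omega_iz_i+D_iP(z_i)-\sum_kP(w_{i,k})&\ge cz_i-D_i\phi(r)-\sum_kP(w_{i,k})\\&=c\alpha_i+\sum_k\phi\big(\ell_{k,d_i}(c)\big)-D_i\phi(r).\end{aligned}$$
Taking the supremum over $r$ for each $i$ proves the claim.

The set of all $\pi$ is convex and weakly compact. The function $\mathcal L$ is affine in each argument and continuous in $\pi$. Under these conditions, the minimax theorem of Fan (1953) states that $\max_\pi\inf_P\mathcal L=\inf_P\max_\pi\mathcal L$. Hence some $\pi$ satisfies $\inf_P\mathcal L(\pi,P)\ge nV$. Because $P$ can be rescaled, this requires
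$$\sum_iD_i\operatorname{Law}(z_i)=\sum_{i,k}\operatorname{Law}(w_{i,k})+N_0\pi_0,\qquad \sum_i\omega_i\,\mathbb E[z_i]\ge nV. \tag{10}$$

**Step 3: from plans to a network.** Draw the plans independently from $\pi_1,\dots,\pi_n$. Label slot $(i,k)$ with $w_{i,k}$, each idle slot with an independent draw from $\pi_0$, and each seat of $j$ with $z_j$. Let $H(t)$ be the number of seats with label at most $t$, minus the number of such slots.

By (10), $\mathbb E[H(t)]=0$. By independence, $\operatorname{Var}H(t)\le n\bar d^2+N_0\le2n\bar d^2$. Therefore
$$\mathbb E\int_Y|H(t)|\,dt\le KM\sqrt n .$$
Sort the slots and the seats by label. The sum of the absolute differences between the two sorted lists equals $\int_Y|H|$.

Now apply Lemma 2. We obtain a network $\mathbf A\in\mathcal A$ in which slot $(i,k)$ is seated with some agent $J_1(i,k)$. Cells have fewer than $2L$ elements, and the ranges of the seat labels within cells sum to at most $2M$. Thus
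$$\sum_{i,k}|w_{i,k}-z_{J_1(i,k)}|\le\int_Y|H|+4LM .$$
Since $w_i$ is sorted, the residual $e=\alpha+F(z)-z$ satisfies
$$|e_i|\le\max_k|w_{i,k}-z_{J_1(i,k)}|\le2M.$$
It follows that $\mathbb E\|e\|_p^p\le(2M)^{p-1}KM\sqrt n$, and so $\mathbb E\|e\|_p\le KMn^{1/(2p)}$. Lemma 1 and (10) give
$$\mathbb E[W(\mathbf A)]\ge V-K\|\omega\|_\infty M\,n^{-1/(2p)}.$$
Some realization of $\mathbf A$ does at least this well. ∎

### A.4 Proof for Theorem 2

**Step 1: the law $\mu$.** For a law $\nu$, let $T\nu$ be the law of $1+D\ell_\xi(X)$, where $X\sim\nu$ is independent of $\xi$. Using the same $\xi$ on both sides of a coupling, (3) gives
$$\mathrm d_W(T\nu,T\nu')\le\bar\beta\,\mathrm d_W(\nu,\nu').$$
Thus $T$ has a unique fixed point $\mu$, and $T^t\nu\to\mu$ for every $\nu$ with finite mean. By (3), the mean of $\mu$ is $1/(1-\lambda)$.

Let $q=p/(p-1)$. For every $c$,
$$\mathbb E|D\ell_\xi(c)|^q\le D^{q-1}\bar\beta^q|c|^q\le\rho^q|c|^q.$$
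Iterating $T$ from zero and applying Minkowski's inequality and Fatou's lemma gives $(\mathbb E|C|^q)^{1/q}\le1/(1-\rho)$. By Hölder's inequality, $\eta_n\le n^{-1/p}/(1-\rho)$.

**Step 2: Part a.** For a convex Lipschitz function $\phi$, let
$$U\phi(c)=\frac1D\sum_{k=1}^D\phi\big(1+D\ell_k(c)\big).$$
This function is Lipschitz, and it is convex on each of the half-lines $c\ge0$ and $c\le0$. If $g$ is a subgradient of $\phi$ at $1$, then (3) gives $U\phi(c)\ge U\phi(0)+g\lambda c$. Thus $U\phi$ has a supporting line at zero, and it is convex on $\mathbb R$.

Let $c=c(\mathbf A)$ have empirical distribution $\nu$, and place the idle slots in the empty seats. By (4), each $c_j$ is the average of $D$ of the $nD$ numbers $1+D\ell_k(c_i)$, and each number is used once. Jensen's inequality gives $\int\phi\,d\nu\le\int U\phi\,d\nu$. Iterating,
$$\int\phi\,d\nu\le\int U^t\phi\,d\nu=\int\phi\,d(T^t\nu)\longrightarrow\int\phi\,d\mu .$$
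Hence $\nu\le_{cx}\mu$. Proposition 1, the rearrangement inequality, and (9) now give
$$W(\mathbf A)\le\int Q_\nu Q_\alpha\le V^*. \tag{11}$$

**Step 3: $c^*$ is close to $\mu$.** Sorting does not increase $\|\cdot\|_1$ distances, so (3) shows that $\Gamma$ is a contraction. Let $\nu^*$ be the empirical distribution of its fixed point $c^*$. The argument of Step 2 applies to $c^*$ and gives $\nu^*\le_{cx}\mu$. For every $j$ and $t\ge0$, it follows that
$$|c_j^*|/n\le t/n+\mathbb E(|C|-t)_+ .$$
Choosing $t=Q_{|C|}(1-1/n)$ gives
$$\|c^*\|_\infty\le n\,\eta_n. \tag{12}$$

The law $T\nu^*$ is uniform on the numbers $1+D\ell_k(c_i^*)$, and $\nu^*$ replaces each of them by the average of its run. The ranges of the runs sum to at most $2D\|c^*\|_\infty$. Therefore $\mathrm d_W(\nu^*,T\nu^*)\le2D\eta_n$, and by contraction $\mathrm d_W(\nu^*,\mu)\le K\eta_n$. The two laws have the same mean, and both $c^*$ and $\alpha$ are sorted. Hence
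$$\frac1n\sum_ic_i^*\alpha_i\ge V^*-K\operatorname{osc}(\alpha)\,\eta_n. \tag{13}$$

**Step 4: a linear system with a sorted solution.** Let $\tilde c_i=c_i^*+\epsilon i$, which is strictly increasing in $i$. Call $\ell_k(\tilde c_i)$ the *key* of slot $(i,k)$. Take $\epsilon$ small enough that $\tilde c_i<0$ whenever $c_i^*<0$, and that sorting by keys also sorts the numbers $\ell_k(c_i^*)$.

For $k\le d$, let $\gamma_{i,k}=\beta_k^\uparrow$ if $c_i^*\ge0$, and $\gamma_{i,k}=\beta^\downarrow_k$ otherwise. The key of $(i,k)$ is then $\gamma_{i,k}\tilde c_i$, and $\ell_k(c_i^*)=\gamma_{i,k}c_i^*$. Let $J_0(i,k)$ be the agent assigned to $(i,k)$ in the second step of the construction. Define a matrix $B$ by
$$(Bx)_i=\sum_{k=1}^d\gamma_{i,k}\,x_{J_0(i,k)} .$$
Each row of $B$ sums to $\lambda$ and has absolute sum at most $\bar\beta$. The equation $c^*=\Gamma(c^*)$ reads
$$c^*=\mathbf 1+B^\top c^*. \tag{14}$$

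We claim that $Bx$ is nondecreasing whenever $x$ is. Let $i<i'$.

*Case 1: $\tilde c_i$ and $\tilde c_{i'}$ have the same sign.* Then $\gamma_{i,k}=\gamma_{i',k}$. The key of $(i',k)$ minus the key of $(i,k)$ has the sign of $\gamma_{i,k}$. Hence $\gamma_{i,k}\big(x_{J_0(i',k)}-x_{J_0(i,k)}\big)\ge0$ for each $k$.

*Case 2: $\tilde c_i<0<\tilde c_{i'}$.* Choose $j_0$ such that slots with negative keys have $J_0\le j_0$ and slots with positive keys have $J_0\ge j_0$. Each $\gamma_{i',k}$ has the same sign as its key, and each $\gamma_{i,k}$ has the opposite sign to its key. Hence $(Bx)_i\le\lambda x_{j_0}\le(Bx)_{i'}$.

This proves the claim. Let $z$ be the solution of $z=\alpha+Bz$. Iterating from zero shows that $z$ is nondecreasing. Since the rows of $B$ have equal sums, $\operatorname{osc}(z)\le\operatorname{osc}(\alpha)/(1-\bar\beta)$. By (14),
$$\sum_iz_i=c^{*\top}(I-B)z=\sum_ic_i^*\alpha_i. \tag{15}$$

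**Step 5: Part b.** For fixed $i$, keys are nondecreasing in $k\le d$. The slots in one block of $\gamma_{i,\cdot}$ have equal keys. By the tie-breaking rule, they occupy at most $D$ consecutive positions.

Let $\bar J(i,k)$ be the value of $J_0$ at the last slot of the block containing $(i,k)$. Then $\bar J(i,\cdot)$ is nondecreasing and constant on blocks, and $J_0\le\bar J\le J_0+1$. Since $\gamma_{i,\cdot}$ averages $\beta$ over blocks, every vector $x$ satisfies
$$\sum_k\beta_k\,x_{\bar J(i,k)}=\sum_k\gamma_{i,k}\,x_{\bar J(i,k)}. \tag{16}$$

Let $J_1(i,k)$ be the agent assigned to $(i,k)$ after applying Lemma 2, so that $|J_1-J_0|\le2L$. Set $R=2L+1$ and
$$\delta_j=z_{\min\{j+R,\,n\}}-z_{\max\{j-R,\,1\}},$$
so that $\sum_j\delta_j\le2R\operatorname{osc}(z)$.

On the network $\mathbf A^*$, the residual is $e_i=F_i(z)-(Bz)_i$. Take $x=z$ in (16). Because $z_{\bar J(i,k)}$ is nondecreasing in $k$, $F_i(z)$ is within $\max_k\delta_{J_0(i,k)}$ of the left side. Likewise, $(Bz)_i$ is within $\max_k\delta_{J_0(i,k)}$ of the right side. Each agent occurs at most $D$ times as a value of $J_0$, so
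$$\|e\|_p\le\|e\|_1\le2D\sum_j\delta_j\le K\operatorname{osc}(\alpha).$$
Lemma 1, (13), (15), and $\eta_n\le Kn^{-1/p}$ prove Part b.

**Step 6: Part c.** Let $\beta\ge0$. Then $c^*\ge\mathbf 1$ and $\gamma_{i,k}=\beta_k^\uparrow\ge0$. Define the shift $(Sx)_j=x_{\max\{j-R,\,1\}}$, and let $w$ solve $w=\alpha+BSw$. As in Step 4, $w$ is nondecreasing and $\operatorname{osc}(w)\le\operatorname{osc}(\alpha)/(1-\bar\beta)$.

We have $J_1\ge\max\{\bar J-R,1\}$ and $\bar J\ge J_0$. Order statistics are monotone, so (16) gives
$$F_i(w)\ge\sum_k\beta_k\,(Sw)_{\bar J(i,k)}=\sum_k\gamma_{i,k}\,(Sw)_{\bar J(i,k)}\ge(BSw)_i .$$
Thus $w\le\alpha+F(w)$. The map $F$ is increasing, so iterating it from $w$ gives $y(\mathbf A^*)\ge w$. Finally, by (14),
$$\begin{aligned}\sum_iw_i=c^{*\top}(I-B)w&=\sum_ic_i^*\alpha_i-\sum_j(c_j^*-1)\big(w_j-(Sw)_j\big)\\&\ge\sum_ic_i^*\alpha_i-R\,\|c^*\|_\infty\operatorname{osc}(w).\end{aligned}$$
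Together with (12) and (13), this proves Part c. ∎

### A.5 Proof for Theorem 3

Let $\nu_n$ be the empirical distribution of $c(\mathbf A_n)$. Since $\nu_n\le_{cx}\mu$, these laws are uniformly integrable. Every subsequence therefore has a further subsequence that converges in $\mathrm d_W$ to some $\nu\le_{cx}\mu$.

The functions $Q_\alpha$ are uniformly bounded and converge to $Q$ almost everywhere. Passing to the limit in (11) and using $V^*-W(\mathbf A_n)\to0$, we obtain $\int Q_\nu Q=\int Q_\mu Q$. By (9), $\int\Delta\,dQ=0$. The function $\Delta$ is continuous and nonnegative, and $dQ$ gives positive mass to every open interval. Hence $\Delta\equiv0$ and $\nu=\mu$. ∎

### A.6 Proof for Corollary 1

If $\mathbb E[Z^q]<1$, Minkowski's inequality applied to the series for $C$ gives $\mathbb E[C^q]<\infty$. Conversely, if $\mathbb E[C^q]<\infty$, then
$$\mathbb E[C^q]=\mathbb E[(1+ZC)^q]>\mathbb E[Z^q]\,\mathbb E[C^q],$$
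so $\mathbb E[Z^q]<1$. When $\mathbb E[Z^2]<1$, taking variances in (6) gives
$$\operatorname{Var}(C)=\mathbb E[Z^2]\operatorname{Var}(C)+\operatorname{Var}(Z)/(1-\lambda)^2 .$$
The right side of the formula in the corollary is therefore the standard deviation $\operatorname{sd}(C)$, finite or not.

Treat quantile functions as random variables on $[0,1]$. Then
$$V^*-\bar\alpha/(1-\lambda)=\operatorname{Cov}(Q_C,Q_\alpha). \tag{17}$$
By Theorem 2a and the Cauchy–Schwarz inequality, the supremum is at most $\operatorname{sd}(C)$.

For the reverse inequality, fix a bounded, nonconstant, nondecreasing $Q$, and let $\alpha_i=Q(i/(n+1))$. By Theorem 2b, the ratio for the ladder network converges to $\operatorname{Cov}(Q_C,Q)/\operatorname{sd}(Q)$. If $C$ is constant, this is zero, as required. Otherwise take $Q=\min\{Q_C,t\}$ for large $t$. Both $Q$ and $Q_C-Q$ are nondecreasing, so their covariance is nonnegative. The limit is then at least $\operatorname{sd}(Q)$, which tends to $\operatorname{sd}(C)$ as $t\to\infty$. ∎

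### A.7 Proof for Proposition 2

In a group with sorted outcomes, agents $j$ and $j+1$ have the same ranked peer outcomes except at rank $j$, where each sees the other. Hence
$$F_j(y)-F_{j+1}(y)=\beta_j(y_{j+1}-y_j).$$
Define $y$ by
$$y_{j+1}-y_j=\frac{a_{j+1}-a_j}{1+\beta_j}\ge0,$$
and choose $y_1$ so that the equation of agent 1 holds, which is possible because $\lambda\ne1$. All equations then hold, so $y$ is the equilibrium.

The $k$-th lowest peer outcome is $y_{k+1}$ for $k$ agents and $y_k$ for the other $d+1-k$ agents. Collecting the coefficients of the increments,
$$\sum_iF_i(y)-\lambda\sum_iy_i=\sum_{j=1}^d\big[j\lambda-(d+1)b_j+j\beta_j\big](y_{j+1}-y_j)=\sum_{j=1}^dh_j(a_{j+1}-a_j).$$
Substituting $\sum_iF_i(y)=\sum_iy_i-\sum_ia_i$ gives $\sum_iy_i=\sum_jv_ja_j$.

By (2), this is at most $\sum_jv_j^\uparrow a_j$. Summing over groups and applying the rearrangement inequality gives $W\le V^G$.

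For the proposed partition, the rearrangement inequality is an equality. Since $v-v^\uparrow$ sums to zero on each block, the loss in (2) from each run is at most $K$ times the range of types in that run. These ranges sum to at most $\operatorname{osc}(\alpha)$. ∎

### A.8 Proof for Corollary 2

Condition (8) holds if and only if $\beta^\uparrow$ is constant. In that case, the positive constant $1/(1-\lambda)$ solves (6), so $V^*=\bar\alpha/(1-\lambda)$.

If $\beta^\uparrow$ is not constant, then $C$ is not constant. Indeed, a constant solution would equal $1/(1-\lambda)>0$, which would make the right side of (6) random. Two nondecreasing and nonconstant functions on $[0,1]$ have positive covariance. Part a now follows from (17).

For Part b, the support of $\mu$ is mapped into itself by $x\mapsto1+d\beta_d^\uparrow x$. This map is strictly increasing and has at most one fixed point. The support has at least two points, so it contains an infinite orbit.

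Suppose that, along a subsequence, the components of $\mathbf A_n$ have bounded size. The system (4) separates across components. There are finitely many networks of bounded size, each with finitely many rankings of peers. The entries of $c(\mathbf A_n)$ therefore lie in a fixed finite set, which contradicts Theorem 3. ∎

### A.9 Proof for Proposition 3

Let $M=\|\alpha\|_\infty/(1-\bar\beta)$, and let $\hat F$ be the map $F$ computed with $\hat\beta$. Equilibrium outcomes on any network are bounded by $M$, so $\|\hat\alpha-\alpha\|_\infty\le\tau M$. For any network, the two equilibria satisfy
$$\hat y-y=(\hat\alpha-\alpha)+\big(\hat F(\hat y)-\hat F(y)\big)+\big(\hat F(y)-F(y)\big).$$
Hence $\|\hat y-y\|_\infty\le2\tau M/(1-\bar\beta)$. The two objectives therefore differ by at most $2\tau\|\omega\|_\infty M/(1-\bar\beta)$ on every network. Applying this bound to the chosen network and to a true maximizer gives the result. ∎
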